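# When Is Working Independence Optimal Among All Estimators of a Nonparametric Function for Clustered Data?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin and Carroll (2000) showed that working independence minimizes the asymptotic variance within certain families of kernel estimating equations. We compare it with all estimators. The cluster size is fixed, pairs of covariates have bounded densities, and the target is the regression function at an interior point. Under moment and smoothness conditions, we find the smallest worst-case asymptotic variance compatible with a given worst-case bias, locally around a regular center of a Taylor smoothness class. The answer depends on the permitted roughness of the regression of one observation's residual on another observation's covariate. Working independence is optimal if and only if each such roughness bound, divided by that of the regression function, reaches an explicit threshold set by the within-cluster covariance. In that case correlation also leaves the local minimax mean squared error unchanged. Otherwise a kernel estimator that uses the roughness bounds, and estimates the covariance, has strictly smaller variance and attains or approaches the optimum. It does not require strictly exogenous covariates.

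KEY WORDS: Asymptotic bias and variance; Clustered data; Exogeneity; Kernel regression; Marginal model; Minimax efficiency; Working independence.

**Short title.** Optimality of Working Independence

## 1 INTRODUCTION

In parametric regression for clustered data, estimating equations are most efficient when the working correlation is correct (Liang and Zeger, 1986). Lin and Carroll (2000) found the opposite for kernel versions of these equations: in their Theorems 1, 2 and 4, the best working correlation is the identity. Their model is stated in terms of the mean of each response given its own covariate, and their comparison is confined to two families of estimators.

Wang (2003) then constructed a kernel estimator that gains from the true correlation, and Lin, Wang, Welsh and Carroll (2004) related it to smoothing splines. The gain is obtained under strict exogeneity, meaning that the mean of a response is unchanged by conditioning on the other covariates in its cluster (Pepe and Anderson, 1994). Feedback and carry-over effects violate this condition. Chen, Fan and Jin (2008) established minimax efficiency of a local linear smoother, in a comparison among linear estimators. Shimizu (2024) extended the theory of pooled kernel estimators to growing clusters, again under strict exogeneity. These results do not say whether some other estimator can beat working independence in the marginal model, or how much exogeneity is needed to do so.

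We answer both questions under the conditions of Section 2. These include fixed cluster size, bounded pair densities and, for lower bounds, a regular central law. The key objects are the *cross-regressions* $\delta_{jk}(u)=E(e_k\mid X_j=u)$, where $e_k$ is the $k$th residual. Let $\kappa_{jk}$ be the ratio of the roughness allowed for $\delta_{jk}$ to that allowed for the regression function.

**When the Cross-Regressions May Be Rough**

For a given worst-case bias, working independence minimizes the worst-case asymptotic variance over all estimators if and only if $\kappa_{jk}\ge|\beta_{jk}|$ for all $j\ne k$. Here $\beta_{jk}$ is a scaled regression coefficient of $e_k$ on $e_j$. For ordinary residuals with the identity link and equal variances, it is their correlation. In particular, if no numerical bound is placed on the cross-regressions, the optimality found by Lin and Carroll extends to all estimators, for every smooth link and every order of smoothness.

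**When the Cross-Regressions Are Smoother**

Below the threshold we find the exact optimal variance and an estimator that attains it, or approaches it if some $\kappa_{jk}=0$. When all $\kappa_{jk}=0$, the optimum has the form of Wang's variance for a constant residual covariance matrix. The cross-regressions need only be smooth for this, and may be far from zero.

Several tools are borrowed. Taylor classes and their optimal weights come from Sacks and Ylvisaker (1978); see also Fan (1993). The variational problem is a vector version of the modulus of continuity of Donoho (1994). The use of the Cramér–Rao inequality for an exact bias–variance tradeoff is due to Low (1995), in Gaussian models. The wide correction used when $\kappa_{jk}=0$ adapts the outrigger of Young, Shah and Samworth (2026), introduced for independent data. In parametric models, Armstrong and Kolesár (2021) study bounded violations of moment conditions, and Mikusheva, Sølvsten and Jing (2026) study patterns of exogeneity within clusters.

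Section 2 gives the model. Section 3 contains the variance bound, the estimator and the threshold. Section 4 treats mean squared error, Section 5 works out an example, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 THE MODEL

The clusters $(\mathbf X_i,\mathbf Y_i)$, $i=1,\dots,n$, are independent and identically distributed in $[0,1]^m\times\mathbb R^m$, with $m\ge2$ fixed. Dropping the index $i$, we assume

$$E(Y_j\mid X_j)=\mu\{\theta(X_j)\},\qquad j=1,\dots,m,\tag{1}$$

where $\theta$ takes values in a known compact interval $\Theta$. Put $e(y,t)=w(t)\{y-\mu(t)\}$, $e_k=e\{Y_k,\theta(X_k)\}$ and $\mathbf e=(e_1,\dots,e_m)^T$. The functions $\mu$ and $w$ are known and infinitely differentiable, with $\mu'>0$ and $w>0$. Suitable choices of $w$ give ordinary or Pearson residuals. Let $f_j(u)$ be the density of $X_j$, and define

$$\delta_{jk}(u)=E(e_k\mid X_j=u),\qquad \boldsymbol\delta_j=(\delta_{j1},\dots,\delta_{jm})^T,\qquad \Sigma_j(u)=\operatorname{cov}(\mathbf e\mid X_j=u).$$

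Model (1) says that $\delta_{jj}=0$. Strict exogeneity would make every $\delta_{jk}$ zero.

Fix $x\in(0,1)$ and $s>0$, and let $p$ be the largest integer less than $s$. Let $[\phi]_\epsilon$ be the infimum of the constants $C$ such that, for some polynomial $q$ of degree at most $p$,

$$|\phi(u)-q(u)|\le C|u-x|^s\quad\text{for }|u-x|\le\epsilon .$$

Such a $q$ is unique when it exists, and we call it the polynomial part of $\phi$. For a function $g$ on $\mathbb R$, let $[g]$ be the same quantity with center $0$ and $\epsilon=\infty$.

Fix $L>0$, numbers $\kappa_{jk}\in[0,\infty]$ for $j\ne k$, and a law $P_0$. A subscript $n$ marks quantities computed under a law $P_n$. A sequence $(P_n)$ satisfying (1) is *admissible* if the following hold, the bounds being required for large $n$ and some $M,\epsilon_0>0$.

**(C1)** $\theta_n$ converges uniformly to the continuous function $\theta_0$. As $n\to\infty$ and $u\to x$, $f_{nj}(u)\to f_j:=f_{0j}(x)$ and $\Sigma_{nj}(u)\to\Sigma_j:=\Sigma_{0j}(x)$, which is positive definite.

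**(C2)** $M^{-1}\le f_{nj}\le M$, each pair $(X_j,X_k)$ with $j\ne k$ has a density bounded by $M$, and $E_n(|\mathbf Y|^4\mid\mathbf X)\le M$.

**(C3)** For $j\ne k$, $l\in\{0,1\}$ and bounded measurable $\phi$,
$$\big[E_n\{\phi(X_k)Y_k^l\mid X_j=\cdot\,\}\big]_{\epsilon_0}\le M\textstyle\int|\phi| .$$

**(C4)** $\lim_{\epsilon\to0}\limsup_n[\theta_n]_\epsilon\le L$ and $\lim_{\epsilon\to0}\limsup_n[\delta_{n,jk}]_\epsilon\le\kappa_{jk}L$. When $\kappa_{jk}=0$, polynomials of degree $p+1$ are allowed for $\delta_{n,jk}$.

Condition (C3) holds if the conditional density of $X_k$ given $X_j=u$, and its product with $E(Y_k\mid X_j=u,X_k)$, have $p+1$ uniformly bounded derivatives in $u$ near $x$. The last clause of (C4) lets $\kappa_{jk}=0$ cover any fixed cross-regression that is $p+1$ times differentiable at $x$.

We always assume that the constant sequence $P_0$ is admissible. For lower bounds we also require $P_0$ to be *regular*, meaning that:

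- it has a continuous density $p_0$ with respect to the product of Lebesgue measure and a locally finite measure on $\mathbb R^m$;
- $\theta_0$ takes values in the interior of $\Theta$;
- for the constant sequence, the limits in (C4) are zero for $\theta_0$, and for $\delta_{0,jk}$ whenever $\kappa_{jk}<\infty$.

Both continuous and discrete responses are allowed. The third requirement puts $P_0$ at the center of the smoothness class. It is automatic for smooth functions when $s$ is not an integer.

Let $h$ be any fixed positive multiple of $n^{-1/(2s+1)}$, so that $\zeta^2=L^2nh^{2s+1}$ is constant. For an arbitrary estimator sequence $T=(T_n)$, define

$$B(T)=\sup\limsup_n\frac{|E_nT_n-\theta_n(x)|}{Lh^s},\qquad V(T)=\sup\limsup_n\ nh\operatorname{var}_n(T_n),$$

where the suprema are over admissible sequences.

## 3 THE SMALLEST VARIANCE FOR A GIVEN BIAS

### 3.1 The Effective Information

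Put $c=\mu'\{\theta_0(x)\}w\{\theta_0(x)\}$, $\sigma_j^2=(\Sigma_j)_{jj}$, and

$$\beta_{jk}=\frac{c\,(\Sigma_j)_{jk}}{\sigma_j^2},\qquad I_{\rm ind}=c^2\sum_j\frac{f_j}{\sigma_j^2},\qquad I_{\rm full}=c^2\sum_jf_j(\Sigma_j^{-1})_{jj}.$$

The working independence estimator of Lin and Carroll, with equivalent kernel $K$, has asymptotic variance $\int K^2/(nhI_{\rm ind})$. Under strict exogeneity and constant $\operatorname{cov}(\mathbf e\mid\mathbf X)$, Wang's estimator replaces $I_{\rm ind}$ by $I_{\rm full}$.

Consider vectors $G=(G_a)$ indexed by $a=0$ and by the ordered pairs $a=jk$, $j\ne k$. Let $G_{(j)}\in\mathbb R^m$ have $j$th entry $cG_0$ and $k$th entry $G_{jk}$. Define a positive definite matrix $\Omega$ by

$$G^T\Omega G=\sum_jf_j\,G_{(j)}^T\Sigma_j^{-1}G_{(j)} .$$

Set $\kappa_0=1$. Let $\mathcal G$ be the set of square integrable vector functions on $\mathbb R$ with $[G_a]\le\kappa_a$ for all $a$, and put $\mathcal E(G)=\int G^T\Omega G$. Define

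$$\mathcal E_*=\min\{\mathcal E(G):G\in\mathcal G,\ G_0(0)=1\},\qquad A_s=\min\Big\{\int g^2:[g]\le1,\ g(0)=1\Big\}.\tag{2}$$

Appendix A.1 shows that these problems have unique continuous, compactly supported solutions $G^*$ and $g^*$, and reduces them to finite-dimensional convex problems. The *effective information* and the kernel constant are

$$I_\kappa=\frac{\mathcal E_*}{A_s},\qquad \gamma_s=\Big(\frac{2s}{2s+1}\Big)^2\frac1{A_s}.$$

For $s\le2$, $g^*(v)=(1-|v|^s)_+$ and $\gamma_s=(s+1)/(2s+1)$.

### 3.2 A Lower Bound for All Estimators

**Theorem 1** *Let $P_0$ be regular, and let $T$ be any estimator sequence.*

*(1) If $B(T)\le1/(2s+1)$, then $V(T)\ge\gamma_s/I_\kappa$.*

*(2) Suppose all $\kappa_{jk}>0$, and let $K$ be bounded with compact support. If $E_nT_n=\int K(v)\theta_n(x+hv)\,dv+o(h^s)$ along every admissible sequence, then $V(T)\ge\int K^2/I_{\rm ind}$.*

The proof is in Appendix A.2. Since the constant in $h$ is arbitrary, part (1) covers every positive bias level of order $n^{-s/(2s+1)}$. Part (2) is the form closest to the theorems of Lin and Carroll. It fixes the first-order mean to be that of a given kernel, and shows that no estimator with this mean improves on the working independence variance.

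### 3.3 An Estimator That Attains the Bound

Put $N=(2s+1)\mathcal E_*/(2s)$ and define the weight vectors

$$\mathbf W_j(v)=\Sigma_j^{-1}G^*_{(j)}(v)/N,\qquad j=1,\dots,m,$$

with entries $W_{jk}$. We assume that the $f_j$ and the eigenvalues of the $\Sigma_j$ lie in a known compact interval in $(0,\infty)$. Choose $\tau\ge1$ so that $[-\tau,\tau]$ contains the supports of the weights for all such values and all possible $c$.

If $\kappa_{jk}=0$, subtract from $W_{jk}$, on $[-\tau,\tau]$, its $L^2[-\tau,\tau]$ projection onto polynomials of degree at most $p+1$. With these weights, put

$$K_0=c\sum_jf_jW_{jj},\qquad K_{jk}=f_jW_{jk}.$$

Split the clusters into three nearly equal groups. Below, a "fit" on an interval is a least squares polynomial of degree $p$. It is set to zero if its normalized Gram matrix (Appendix A.3) has an eigenvalue below $1/\log n$.

1. In the first group, fit $Y_{i1}$ on $X_{i1}$ in each of $\lfloor1/h\rfloor$ equal cells of $[0,1]$. Truncate to $\mu(\Theta)$ and apply $\mu^{-1}$, obtaining $\tilde\theta$. Put $\tilde e_{ik}=e\{Y_{ik},\tilde\theta(X_{ik})\}$ and $\tilde c=(\mu'w)\{\tilde\theta(x)\}$.

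2. In the second group, for each $j$, use the clusters with $|X_{ij}-x|\le\tau h$. Fit $\tilde e_{ik}$ on $X_{ij}$ to obtain $\tilde\delta_{jk}$ for $k\ne j$, and set $\tilde\delta_{jj}=0$. Estimate $f_j$ by the proportion of such clusters divided by $2\tau h$, and $\Sigma_j$ by the sample covariance of their $\tilde{\mathbf e}_i$. Truncate the density estimates and eigenvalues to the known interval. Plugging in gives $\tilde{\mathbf W}_j$ and $\tilde K_a$.

3. In the third group, of size $n'$, compute
$$\int\tilde K_0(v)\tilde\theta(x+hv)\,dv+\frac1{n'h}\sum_i\sum_j\tilde{\mathbf W}_j\Big(\frac{X_{ij}-x}h\Big)^T\{\tilde{\mathbf e}_i-\tilde{\boldsymbol\delta}_j(X_{ij})\}.\tag{3}$$

Rotate the groups cyclically, and let $\hat\theta_\kappa$ be the average of the three values of (3) with weights $n'/n$.

**Theorem 2** *The following hold whether or not $P_0$ is regular.*

*(1) Along every admissible sequence, $\hat\theta_\kappa-\theta_n(x)=b_n+Z_n+r_n$, where $E_nr_n^2=o(h^{2s})$ and*

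$$b_n=\int K_0(v)\theta_n(x+hv)\,dv-\theta_n(x)+\sum_{j\ne k}\int K_{jk}(v)\delta_{n,jk}(x+hv)\,dv,$$

$$Z_n=\frac1{nh}\sum_{i=1}^n\sum_j\mathbf W_j\Big(\frac{X_{ij}-x}h\Big)^T\{\mathbf e_i-\boldsymbol\delta_{nj}(X_{ij})\}.$$

*Moreover, $(nh)^{1/2}Z_n$ is asymptotically normal with mean zero and variance $v_\tau=\sum_jf_j\int\mathbf W_j^T\Sigma_j\mathbf W_j$.*

*(2) $B(\hat\theta_\kappa)\le1/(2s+1)$ and $V(\hat\theta_\kappa)=v_\tau$. If all $\kappa_{jk}>0$, then $v_\tau=\gamma_s/I_\kappa$. In general, $v_\tau\to\gamma_s/I_\kappa$ as $\tau\to\infty$.*

The proof is in Appendix A.3. Together, Theorems 1 and 2 give, at every regular $P_0$,

$$\inf\{V(T):B(T)\le1/(2s+1)\}=\gamma_s/I_\kappa .\tag{4}$$

### 3.4 The Threshold for Working Independence

Let $\hat\theta_{\rm ind}$ be the estimator built with all $\kappa_{jk}=\infty$. Appendix A.4 shows that it has $K_0=g^*/\int g^*$ and

$$Z_n=\frac{c}{nhI_{\rm ind}}\sum_i\sum_jK_0\Big(\frac{X_{ij}-x}h\Big)\frac{e_{ij}}{\sigma_j^2}.\tag{5}$$

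This is the first-order expansion of the weighted pooled estimator of Lin and Carroll. For $s=2$ it corresponds to local linear fitting with the Epanechnikov kernel. Whatever values of $\kappa_{jk}$ define the admissible class, Theorem 2 gives $B(\hat\theta_{\rm ind})\le1/(2s+1)$ and $V(\hat\theta_{\rm ind})=\gamma_s/I_{\rm ind}$.

**Theorem 3** *(1) $I_{\rm ind}\le I_\kappa\le I_{\rm full}$.*

*(2) $I_\kappa=I_{\rm ind}$ if and only if*

$$\kappa_{jk}\ge|\beta_{jk}|\quad\text{for all }j\ne k.\tag{6}$$

*Hence, at a regular $P_0$, working independence attains the infimum (4) over all estimators if and only if (6) holds.*

*(3) If every $\kappa_{jk}$ is $0$ or $\infty$, then $I_\kappa=c^2\sum_jf_j/\omega_j^2$. Here $\omega_j^2$ is the residual variance, computed from $\Sigma_j$, of the linear regression of $e_j$ on $\{e_k:\kappa_{jk}=0\}$.*

The proof is in Appendix A.4. Part (2) is the central result, and it has a simple interpretation. When $X_j$ is near $x$, the other residuals predict part of the noise in $Y_j$. This helps only if a bump $g$ in $\theta$ can be distinguished from noise by looking at them. A simultaneous bump $\beta_{jk}g$ in each $\delta_{jk}$ removes that possibility, and (6) says exactly when the least favorable such bumps are allowed.

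At the other extreme, take $s=2$ and all $\kappa_{jk}=0$. Consider any fixed law satisfying (C1)–(C3) for which $\theta$ and the $\delta_{jk}$ are twice differentiable at $x$. By Theorem 2, the bias of $\hat\theta_\kappa$ is $h^2\theta''(x)/10+o(h^2)$, as for local linear Epanechnikov smoothing. Its variance constant is arbitrarily close to $3/(5I_{\rm full})$ for large $\tau$. Thus the gain from $I_{\rm ind}$ to $I_{\rm full}$ is available without strict exogeneity.

## 4 MEAN SQUARED ERROR

The worst cases for bias and variance need not coincide for a nonlinear estimator, so mean squared error needs a separate argument.

Let $\mathcal T$ be the set of bounded, compactly supported functions with $[g]\le1$. Consider estimating $g(0)$ from $dZ(v)=g(v)\,dv+d\mathbb B(v)$, where $\mathbb B$ is two-sided Brownian motion. Let $R_s$ be the supremum, over finite subsets of $\mathcal T$, of the minimax mean squared error. It depends only on $s$. A two-point subset shows that $R_s>0$, and a kernel estimator shows that $R_s<\infty$.

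**Theorem 4** *If $P_0$ is regular and (6) holds, then*

$$\inf_T\ \sup\ \limsup_n\ n^{2s/(2s+1)}E_n\{T_n-\theta_n(x)\}^2=R_s\,L^{2/(2s+1)}I_{\rm ind}^{-2s/(2s+1)},$$

*where the supremum is over admissible sequences. The infimum is approached by estimators that use only a pilot fit of $Y_{i1}$ on $X_{i1}$ and weighted pooled sums of residuals over bins. Their tuning constants depend on $P_0$.*

The proof is in Appendix A.5. The right side involves only the marginal laws of the pairs $(X_j,Y_j)$. Under (6), the exact local minimax risk is therefore the same as for uncorrelated observations.

## 5 AN EXAMPLE

Let $m=2$, $\mu(t)=t$, $w=1$, $s\le2$ and $\kappa_{12}=\kappa_{21}=\kappa$. Under $P_0$, let $\theta_0$ be a constant in the interior of $\Theta$, and let the covariates be independent and uniform. Let $\mathbf e$ be independent of them and normal, with mean zero, unit variances and correlation $\rho\in(0,1)$.

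Working independence is optimal exactly when $\kappa\ge\rho$. At $\kappa=0$, $I_\kappa/I_{\rm ind}=1/(1-\rho^2)$. For $0<\kappa<\rho$, Appendix A.6 gives, with $r=2+1/s$,

$$\frac{I_\kappa}{I_{\rm ind}}=\min_{\kappa\le t\le\rho}\left[\frac{t^r}{\kappa^{1/s}}+\frac1{1-\rho^2}\left\{\frac{(1-\rho t)^r}{(1-\rho\kappa)^{1/s}}-\frac{(\rho-t)^r}{(\rho-\kappa)^{1/s}}+\frac{(\rho-t)^r}{(\rho+\kappa)^{1/s}}\right\}\right].\tag{7}$$

For $s=2$ and $\rho=0.8$ the values are as follows.

| $\kappa$ | 0 | 0.01 | 0.1 | 0.4 | $\ge0.8$ |
|---|---|---|---|---|---|
| $I_\kappa/I_{\rm ind}$ | 2.78 | 1.89 | 1.34 | 1.06 | 1 |

Allowing the cross-regressions one percent of the curvature allowed for $\theta$ already removes about half of the possible gain in information.

## 6 DISCUSSION

The variances found by Lin and Carroll (2000) and by Wang (2003) correspond to the two ends of a single efficiency bound. The position between them is set by the roughness of the cross-regressions relative to that of $\theta$. The working independence end is reached at a finite ratio.

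The results have limits. The $\kappa_{jk}$ are specified by the analyst, and we do not adapt to them. We have proved that (6) is necessary for the bias–variance criterion, but for mean squared error only that it is sufficient. Our model restricts conditional means given one covariate at a time. Under strict exogeneity, a residual covariance that varies with the other covariates may permit gains beyond $I_{\rm full}$. Growing clusters, cluster-level covariates and covariate measurement error are not covered.

## Appendix A PROOFS

Polynomials have degree at most $p$ unless stated otherwise, and $C$ denotes constants that do not depend on $n$.

### A.1 The Variational Problem

Let $\mathcal A=\{a:0<\kappa_a<\infty\}$, which contains $0$.

**Lemma 1** *The minimizer $G^*$ in (2) exists and is unique up to null sets. It is continuous and compactly supported, and every $[G^*_a]$ is finite. It depends continuously on $\Omega$ in the supremum norm, with locally uniformly bounded support. The function $K=\Omega G^*/N$ satisfies $K_a=0$ when $\kappa_a=\infty$, and for every polynomial $q$,*

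$$\int K_0q=q(0),\qquad\int K_aq=0\quad(a\in\mathcal A,\ a\ne0),\qquad\sum_{a\in\mathcal A}\kappa_a\int|v|^s|K_a|=\frac1{2s+1}.\tag{A.1}$$

By the definition of $\Omega$, these $K_a$ are the kernels of Section 3.3 before the projection step.

*Proof.* If $\kappa_a=0$, then $G_a$ is a square integrable polynomial, hence zero. Fix polynomials $\mathbf q=(q_a)_{a\in\mathcal A}$ with $q_0(0)=1$. Let $G^{\mathbf q}(v)$ minimize $z^T\Omega z$ over the box

$$|z_a-q_a(v)|\le\kappa_a|v|^s\quad(a\in\mathcal A),\qquad z_a=0\quad(\kappa_a=0).$$

This minimizer is jointly continuous in $(\mathbf q,\Omega,v)$. Since $p<s$, it vanishes for large $|v|$, locally uniformly in $\mathbf q$. Hence $\mathcal E(G^{\mathbf q})$ is continuous in $(\mathbf q,\Omega)$.

This function is convex in $\mathbf q$. It is at least $\lambda_{\min}(\Omega)\sum_{a\in\mathcal A}\int_{-1}^1(|q_a|-\kappa_a)_+^2$, which tends to infinity with the coefficients of $\mathbf q$. So a minimizer exists. Strict convexity of $\mathcal E$ makes $G^*$, and hence its polynomial parts, unique. Uniqueness and locally uniform coercivity give continuity in $\Omega$.

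Put $H=\Omega G^*$. The optimality conditions on the box give $H_a=0$ when $\kappa_a=\infty$. Those coordinates of $G^*$ are therefore fixed linear combinations of the others, and have finite $[\,\cdot\,]$. For $a\in\mathcal A$ the conditions give

$$H_a(G^*_a-q_a)=-\kappa_a|v|^s|H_a|.\tag{A.2}$$

For a polynomial $q$, large $D$ and $|t|\le1$, adding $tq1_{[-D,D]}$ to a coordinate $a\in\mathcal A$ of $G^*$ keeps it in $\mathcal G$. Differentiating at $t=0$ gives $\int H_aq=0$, provided that $a\ne0$ or $q(0)=0$.

The map $G\mapsto\lambda^sG(\cdot/\lambda)$ preserves $\mathcal G$ and multiplies $\mathcal E$ by $\lambda^{2s+1}$. Thus $\mathcal E(G)\ge\mathcal E_*G_0(0)^{(2s+1)/s}$ for $G\in\mathcal G$ with $G_0(0)>0$. Apply this to the perturbation with $a=0$ and $q=1$. Equality holds at $t=0$, so the derivatives agree there, giving $\int H_0=N$.

Finally, (A.2) yields
$$\mathcal E_*=\int H^TG^*=N-\sum_{a\in\mathcal A}\kappa_a\int|v|^s|H_a|.$$
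Dividing by $N$ completes (A.1). ∎

The same proof applies to the scalar problem. By uniqueness $g^*$ is even. For $s\le2$ its polynomial part is therefore $1$, which gives $g^*=(1-|v|^s)_+$.

### A.2 Proof of Theorem 1

The main step is to perturb $P_0$ while keeping all $m$ marginal regressions exactly equal.

**Lemma 2** *Let $P_0$ be regular and $\eta>0$. There is a positive definite $\Omega'\le(1+\eta)\Omega$ with the following property. To each bounded, compactly supported $G\in\mathcal G$ with all $[G_a]$ finite, we can associate functions $\psi_n^G$ such that:*

*(i) $E_0\psi_n^G=0$, $\sup|\psi_n^G|\to0$, and $nE_0(\psi_n^G\psi_n^{G'})\to\zeta^2\int G^T\Omega'G'$;*

*(ii) for any $t_n\in[-1,1]$, the laws $dP_n=(1+t_n\psi_n^G)dP_0$ form an admissible sequence, and uniformly for bounded $v$,*
$$\theta_n(x+hv)=\theta_0(x+hv)+t_nLh^sG_0(v)+o(h^s).$$

*Proof. Step 1: bounded scores.* For fixed $j$, write a point of the sample space as $(x_j,z_j)$, where $z_j=(\mathbf x_{-j},\mathbf y)$. As $u\to x$, the densities $p_0(u,\cdot)/f_{0j}(u)$ converge locally uniformly and have bounded fourth moments. So their limit $p_0(x,\cdot)/f_j$ is a probability density under which $\mathbf e$ has covariance $\Sigma_j$. Let $E^j$ denote expectation under it.

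Choose a compact subset $\mathcal C_j$ of the open set $\{z_j:p_0(x,z_j)>0,\ x_k\ne x\text{ for }k\ne j\}$, which has full measure. Put

$$\bar{\mathbf e}=E^j(\mathbf e\mid\mathcal C_j),\qquad\Sigma'_j=E^j\{1_{\mathcal C_j}(\mathbf e-\bar{\mathbf e})(\mathbf e-\bar{\mathbf e})^T\},$$

$$\boldsymbol\pi_j(z_j)=1_{\mathcal C_j}\,(\Sigma'_j)^{-1}(\mathbf e-\bar{\mathbf e})\,p_0(x,z_j)/f_j .$$

Then $\int\boldsymbol\pi_j=0$, and $\int\boldsymbol\pi_j\mathbf e^T$ is the identity matrix. Define $\Omega'$ as $\Omega$, with $\Sigma_j'$ in place of $\Sigma_j$. For large enough $\mathcal C_j$, the $\Sigma'_j$ are invertible and $\Omega'\le(1+\eta)\Omega$.

Now choose a small interval $U$ around $x$. We require, for all $j$, $z_j\in\mathcal C_j$ and $u\in U$, that $p_0(u,z_j)\ge p_0(x,z_j)/2$ and that $x_k\notin U$ for $k\ne j$.

*Step 2: centered bumps.* Let $\mathcal F\subset L^2(U)$ be the span of $f_{01},\dots,f_{0m}$. Since $\mathcal F$ is finite-dimensional, restriction to $U'=U\setminus[x-\epsilon_1,x+\epsilon_1]$ is injective on $\mathcal F$ for small $\epsilon_1$. Hence there is a unique $\phi_{na}\in\mathcal F$ such that

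$$G_a^n(u)=Lh^sG_a\{(u-x)/h\}-\phi_{na}(u)1_{U'}(u)$$

satisfies $\int G_a^nf_{0j}=0$ for every $j$. It has $\sup|\phi_{na}|=O(h^{s+1})$. Define

$$\psi_n^G\,p_0=\sum_jf_{0j}(x_j)\,G^n_{(j)}(x_j)^T\boldsymbol\pi_j(z_j).\tag{A.3}$$

The terms have disjoint supports, each integrates to zero, and $\sup|\psi_n^G|=O(h^s)$. Substituting $x_j=x+hv$ and using continuity of $p_0$ gives the limit in (i). The corrections $\phi_{na}$ contribute only $O(nh^{2s+2})=o(1)$.

*Step 3: the model holds exactly.* The $k$th term of (A.3) integrates to zero over $x_k$. It therefore does not affect the law of $(X_j,Y_j)$ for $j\ne k$. The $j$th term leaves the density of $X_j$ unchanged. By the two identities for $\boldsymbol\pi_j$,

$$E_n(Y_j\mid X_j=u)=\mu\{\theta_0(u)\}+t_n\mu'\{\theta_0(x)\}G_0^n(u).$$

The right side does not depend on $j$, so (1) holds, with $\theta_n$ taking values in $\Theta$ for large $n$. Conditions (C1) and (C2) follow because $dP_n/dP_0\to1$ and $\theta_n\to\theta_0$ uniformly.

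*Step 4: smoothness of $\theta_n$.* Write
$$\mu^{-1}[\mu(y)+\mu'\{\theta_0(x)\}b]=y+b+b\chi(y,b),$$
where $\chi$ is smooth near $(\theta_0(x),0)$ and vanishes at that point. For $|hv|\le\epsilon_1$,

$$\theta_n(x+hv)=\theta_0(x+hv)+t_nLh^s\{G_0(v)+S_n(v)\},$$

where $S_n(v)=G_0(v)\chi\{\theta_0(x+hv),t_nLh^sG_0(v)\}$.

Let $[-D,D]$ contain the support of $G_0$. On this interval, replacing $G_0$ and $\theta_0$ by their polynomial parts changes $S_n(v)$ by $o(1)|v|^s$. The resulting function tends to zero in $C^{p+1}[-D,D]$. So on $[-D,D]$, $S_n$ is within $o(1)|v|^s$ of a polynomial whose coefficients tend to zero. The same holds outside, where $S_n=0$, since $p<s$.

Thus $[S_n]\to0$ and $\sup|S_n|\to0$. This proves the expansion in (ii). Since $[\theta_0]_\epsilon\to0$, it also proves (C4) for $\theta_n$.

*Step 5: the cross-regressions.* For $u\in U$, only the $j$th term of (A.3) affects the conditional law given $X_j=u$. It adds $t_nG^n_{(j)}(u)^T\boldsymbol\pi_j$ to the conditional density. Condition (C3) follows for $\epsilon_0\le\epsilon_1$ small, because $\boldsymbol\pi_j$ is bounded with compact support and all $[G_a]$ are finite.

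On $\mathcal C_j$ we have $\theta_n(x_k)=\theta_0(x_k)$. Therefore, for $u\in U$,

$$\delta_{n,jk}(u)=\delta_{0,jk}(u)+t_nG^n_{jk}(u)+E_0\big[e\{Y_k,\theta_n(X_k)\}-e\{Y_k,\theta_0(X_k)\}\mid X_j=u\big].$$

By (C3) for $P_0$, the last term has seminorm at most $C\int|\theta_n-\theta_0|=O(h^{s+1})$. The middle term has seminorm at most $\kappa_{jk}L$ for $\epsilon\le\epsilon_1$. Regularity of $P_0$ now gives (C4). ∎

*Proof of the theorem.* We may assume $V(T)<\infty$. Fix $G$ as in Lemma 2, and let $m_n(t)$ be the mean of $T_n$ when the clusters have law $(1+t\psi_n^G)P_0$. For large $n$, this is a polynomial in $t$. By the mean value theorem, $m_n(1)-m_n(-1)=2m_n'(t_n)$ for some $t_n\in[-1,1]$. The Cramér–Rao inequality gives

$$m_n'(t_n)^2\le\operatorname{var}_{t_n}(T_n)\;nE_0\frac{(\psi_n^G)^2}{1+t_n\psi_n^G}.$$

The sequence indexed by $t_n$ is admissible, so

$$\limsup_n\frac{m_n(1)-m_n(-1)}{2Lh^s}\le\{(1+\eta)V(T)\mathcal E(G)\}^{1/2}.\tag{A.4}$$

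For part (1), take $G=G^*$. The left side of (A.4) is at least $1-B(T)\ge2s/(2s+1)$. Let $\eta\to0$.

For part (2), take $G_0=g$ and $G_{jk}=\beta_{jk}g$, where $g$ is smooth, compactly supported, and scaled down so that $G\in\mathcal G$. Then $G_{(j)}$ is $cg/\sigma_j^2$ times the $j$th column of $\Sigma_j$, so $\mathcal E(G)=I_{\rm ind}\int g^2$. The left side of (A.4) equals $\int Kg$. Let $\eta\to0$, and let $g/\|g\|_2$ approach $K/\|K\|_2$. ∎

### A.3 Proof of Theorem 2

Consider a fit of $Z$ on $X$, from $n'\asymp n$ independent pairs, on an interval $J$ with $h\le|J|\le2\tau h$. Use the monomial basis after mapping $J$ onto $[0,1]$. The normalized Gram matrix $\Gamma$ is the sum of outer products divided by $n'|J|$.

**Lemma 3** *Suppose that, on $J$, the density of $X$ lies in $[M_1^{-1},M_1]$, $E(Z^2\mid X)\le M_1$ and $E(Z^4\mid X)\le M_2$. Let $\phi=E(Z\mid X=\cdot)$, and let $d$ be its uniform distance on $J$ from the polynomials. Then the fit $\tilde\phi$ satisfies*

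$$\big\|\sup_J|\tilde\phi-\phi|\big\|_{L^4}\le C\{d+(n'h)^{-1/2}\}$$

*for large $n$, uniformly over such laws and intervals. The constant $C$ depends only on $p$, $\tau$ and $M_1$.*

*Proof.* Let $q$ be a best approximating polynomial. Unless the fit is set to zero, $\tilde\phi-q$ has coefficient vector $\Gamma^{-1}\mathbf b$, where $\mathbf b$ is the normalized sum of the basis vectors times $Z_i-q(X_i)$. Rosenthal's inequality gives
$$\|\mathbf b\|_{L^4}\le C\{d+(n'h)^{-1/2}\}+O\{(n'h)^{-3/4}\},$$
and only the last term involves $M_2$.

By Bernstein's inequality, $\lambda_{\min}(\Gamma)\ge1/C$ outside an event of probability at most $Ce^{-n'h/C}$. That event depends only on the covariates. On it, the cutoff $1/\log n$ bounds the conditional fourth moment of the fit by a power of $n$, so its contribution is negligible. ∎

*The pilots.* Fix one rotation, and call $[x-\tau h,x+\tau h]$ the window. By (C4) and boundedness of $\theta_n$, its polynomial part has bounded coefficients. So $\mu\circ\theta_n$ is within $O(h^s)$ of a polynomial on each of the boundedly many cells meeting the window. Its oscillation on all cells tends to zero uniformly, by (C1). Since $(nh)^{-1/2}\asymp h^s$, Lemma 3 gives

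$$\Big\|\sup_{\rm window}|\tilde\theta-\theta_n|\Big\|_{L^4}=O(h^s),\qquad E_n\int(\tilde\theta-\theta_n)^2\to0 .$$

For $k\ne j$, let $\delta^\sharp_{jk}(u)=E_n(\tilde e_k\mid X_j=u,\tilde\theta)$ for a new cluster. By (C2) and (C3), both $\delta^\sharp_{jk}$ and $\delta_{n,jk}$ are bounded and have bounded seminorms, and

$$\sup|\delta^\sharp_{jk}-\delta_{n,jk}|+[\delta^\sharp_{jk}-\delta_{n,jk}]_{\epsilon_0}\le C\int|\tilde\theta-\theta_n|.\tag{A.5}$$

Let $\Delta_n$ be the largest of $|\tilde\theta-\theta_n|$ and the $|\tilde\delta_{jk}-\delta^\sharp_{jk}|$ over the window. Applying Lemma 3 conditionally on the first group gives $\|\Delta_n\|_{L^4}=O(h^s)$.

Next, $|\tilde e_k-e_k|\le C(1+|Y_k|)|\tilde\theta-\theta_n|(X_k)$. So for $u$ in the window, (C2) gives

$$E_n(|\tilde{\mathbf e}-\mathbf e|^2\mid X_j=u,\tilde\theta)\le C\Big\{\sup_{\rm window}|\tilde\theta-\theta_n|^2+\int(\tilde\theta-\theta_n)^2\Big\}.\tag{A.6}$$

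The oscillation of $\boldsymbol\delta_{nj}$ on the window tends to zero. Chebyshev's inequality and (C1) then show that $\tilde f_j$ and $\tilde\Sigma_j$ are consistent, and so is $\tilde c$. By Lemma 1 and the truncation, $\sup|\tilde{\mathbf W}_j-\mathbf W_j|$ is bounded and tends to zero in probability.

*The conditional mean.* Condition on the first two groups. For $u$ in the window,
$$E_n(\tilde e_j\mid X_j=u)=c_n(u)\{\theta_n(u)-\tilde\theta(u)\},$$
where $c_n$ is bounded and tends to $c$ uniformly in probability.

In the conditional mean of (3), replace $c_n(u)$ by $\tilde c$ and $f_{nj}(u)$ by $\tilde f_j$. The error is at most $\xi_n\Delta_n$, where $\xi_n$ is bounded and tends to zero in probability. By Hölder's inequality it is $o(h^s)$ in $L^2$. The terms in $\tilde\theta$ then cancel, leaving

$$\int\tilde K_0(v)\theta_n(x+hv)\,dv+\sum_{j\ne k}\int\tilde K_{jk}(v)(\delta^\sharp_{jk}-\tilde\delta_{jk})(x+hv)\,dv .$$

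By Lemma 1 and the projection step, $\tilde K_0$ reproduces polynomials and every $\tilde K_{jk}$ annihilates them. So $\tilde\delta_{jk}$ drops out. By (A.5), replacing $\delta^\sharp_{jk}$ by $\delta_{n,jk}$ costs $o(h^s)$ in $L^2$.

After their polynomial parts are removed, $\theta_n$ and $\delta_{n,jk}$ are $O(h^s)$ on the window. We may therefore also replace $\tilde K_a$ by $K_a$. The conditional mean is thus $\theta_n(x)+b_n$, up to $o(h^s)$ in $L^2$.

*The fluctuation.* Subtract from (3) its conditional mean and the analogue of $Z_n$ for the third group. The difference is a sum of conditionally independent centered terms. By (A.5) and (A.6), its conditional variance is at most

$$\frac C{nh}\Big\{\max_j\sup|\tilde{\mathbf W}_j-\mathbf W_j|^2+\Delta_n^2+\int(\tilde\theta-\theta_n)^2\Big\},$$

which has expectation $o(h^{2s})$. Averaging the three rotations proves the expansion.

Each summand of $Z_n$ has mean zero. Covariances between different positions in a cluster contribute $O(1/n)$ to its variance, because the pair densities are bounded. Hence $nh\operatorname{var}_n(Z_n)\to v_\tau$. The fourth moment bound gives Lyapunov's condition. This proves part (1).

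*The constants.* By (C4), the terms of $b_n$ with $\kappa_{jk}=0$ are $o(h^s)$, since their kernels annihilate polynomials of degree $p+1$. The terms with $\kappa_{jk}=\infty$ vanish. For the rest, (C4) and (A.1) give $\limsup|b_n|/(Lh^s)\le1/(2s+1)$.

Without the projection step, $v_\tau=\mathcal E_*/N^2=\gamma_s/I_\kappa$. The orthonormal polynomials of degree at most $p+1$ on $[-\tau,\tau]$ are uniformly $O(\tau^{-1/2})$. So the projection of a fixed integrable function has $L^2$ norm $O(\tau^{-1/2})$. This proves part (2). ∎

### A.4 Proof of Theorem 3

Let $\Sigma_j^\circ$ be the Schur complement of the $(j,j)$ entry in $\Sigma_j$, and let $\mathbf d_j=(G_{jk}-\beta_{jk}G_0)_{k\ne j}$. Block inversion gives

$$\mathcal E(G)=I_{\rm ind}\int G_0^2+\sum_jf_j\int\mathbf d_j^T(\Sigma_j^\circ)^{-1}\mathbf d_j .\tag{A.7}$$

Hence $\mathcal E_*\ge I_{\rm ind}A_s$. The feasible choice $G_0=g^*$, $G_{jk}=0$ gives $\mathcal E_*\le I_{\rm full}A_s$. This proves part (1).

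By (A.7) and uniqueness of $g^*$, we have $\mathcal E_*=I_{\rm ind}A_s$ exactly when the choice $G_0=g^*$, $G_{jk}=\beta_{jk}g^*$ is feasible. Now $[g^*]=1$. Otherwise $g^*(\lambda\,\cdot)$, for some $\lambda>1$, would be feasible with a smaller squared integral. So feasibility is equivalent to (6), proving part (2).

In that case $G^*_{(j)}$ is $cg^*/\sigma_j^2$ times the $j$th column of $\Sigma_j$. The only nonzero entry of $\mathbf W_j$ is then $W_{jj}=cg^*/(\sigma_j^2N)$, and $K_0=I_{\rm ind}g^*/N$. This gives (5).

For part (3), minimize $G_{(j)}^T\Sigma_j^{-1}G_{(j)}$ over the unconstrained coordinates. What remains is the quadratic form of the inverse of the principal submatrix of $\Sigma_j$ indexed by $j$ and $\{k:\kappa_{jk}=0\}$. The coordinates with $\kappa_{jk}=0$ vanish, so its value is $c^2G_0^2/\omega_j^2$. Summing and minimizing over $G_0$ gives the result. ∎

### A.5 Proof of Theorem 4

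Choose $h$ so that $\zeta^2I_{\rm ind}=1$. We must show that the minimax risk, in units of $L^2h^{2s}$, is $R_s$. The scaling $g\mapsto\lambda^sg(\cdot/\lambda)$ shows that multiplying the noise in Section 4 by $\sigma$ multiplies $R_s$ by $\sigma^{4s/(2s+1)}$.

*Lower bound.* Fix $\eta$ and the matrix $\Omega'$ of Lemma 2. For $g$ in a finite subset of $\mathcal T$, put $G_0=g$ and $G_{jk}=\beta_{jk}g$. By (6), $G\in\mathcal G$. For such functions,
$$\zeta^2\int G^T\Omega'G'=\sigma^{-2}\int gg',$$
where $\sigma^2\ge1/(1+\eta)$ does not depend on the subset.

By Lemma 2(i), the log likelihood ratio against $P_0$ is
$$\sum_i\psi_n^G(\mathbf X_i,\mathbf Y_i)-\tfrac12nE_0(\psi_n^G)^2+o_P(1).$$
These ratios converge jointly to those of the white noise model with noise level $\sigma$. The normalized target $\{\theta_n(x)-\theta_0(x)\}/(Lh^s)$ tends to $g(0)$.

We use Le Cam's representation theorem (van der Vaart, 1998, Chapter 9). It states that, in convergent experiments with a dominated limit, statistics that converge in law under each parameter are matched in law by a randomized statistic in the limit experiment.

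Truncate the normalized estimator to a bounded interval containing all targets, and apply the theorem along a subsequence. Its limiting maximum risk is then at least the Gaussian minimax risk on the subset. Taking the supremum over subsets and letting $\eta\to0$ gives the bound $R_s$.

*Upper bound, Step 1: a rule based on bins.* Fix $\eta\in(0,1)$ and $\Lambda>0$, and put $\sigma^2=1/(1-\eta)$. Choose $D$ so that every polynomial with coefficients bounded by $\Lambda$ satisfies $|q(v)|\le|v|^s$ for $|v|\ge D$. Let $\mathcal T_\Lambda\subset\mathcal T$ consist of the functions
$$\{q(v)+b(v)|v|^s\}1_{[-D,D]}(v)$$
with such $q$ and measurable $|b|\le1$.

Divide $[-D,D]$ into bins of length $\ell$. Let $\vartheta(g)$ be the vector of bin integrals of $g$, multiplied by $\ell^{-1/2}$. Replacing $b$ on each bin by its $|v|^s$-weighted average leaves $g(0)$ and $\vartheta(g)$ unchanged. As $\ell\to0$, the functions so obtained are within $o(1)$ in $L^2$ of their step functions of bin averages, uniformly over $\mathcal T_\Lambda$. The corresponding white noise laws are then within $o(1)$ in total variation.

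For any finite set of these functions, take a nearly minimax white noise rule, truncated to $[-\Lambda,\Lambda]$. Its risks change by $o(1)$ when the drifts are replaced by the step functions. For step functions the bin integrals are sufficient, and conditioning on them does not increase the risk.

Fix a small $\ell$. The set of pairs $(g(0),\vartheta(g))$ is bounded and finite-dimensional. The risks of all $[-\Lambda,\Lambda]$-valued rules based on a Normal$\{\vartheta(g),\sigma^2\mathbf I\}$ vector are uniformly Lipschitz on it. Apply the previous paragraph to a fine finite net, and approximate the resulting rule in $L^2$ by a Lipschitz one. This gives a Lipschitz function $\varphi$ with $|\varphi|\le\Lambda$ and

$$\sup_{g\in\mathcal T_\Lambda}E[\varphi\{\vartheta(g)+\sigma\boldsymbol\xi\}-g(0)]^2\le R_s\sigma^{4s/(2s+1)}+\eta,\tag{A.8}$$

where $\boldsymbol\xi$ is a standard normal vector.

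*Step 2: localization.* Compute $\tilde\theta$ as in Section 3.3 from the first $\lfloor\eta n\rfloor$ clusters. Let $\tilde q$ be its polynomial projection in $L^2[x-h,x+h]$. Put
$$g_n(v)=(\theta_n-\tilde q)(x+hv)/(Lh^s),$$
and let $\Lambda_n$ be the largest absolute coefficient of its polynomial part. By (C4), on the event $\Lambda_n\le\Lambda$, $g_n$ is within $o(1)$ of a member of $\mathcal T_\Lambda$, uniformly on $[-D,D]$.

The polynomial parts of $\theta_n$ are bounded. By (C1) and (C4), each of their limit points is the polynomial part of $\theta_0$. So on the cells near $x$, the quantities $d/h^s$ and $M_1$ of Lemma 3 are eventually bounded in terms of $P_0$ and $L$ alone. Therefore $\limsup E_n\Lambda_n^4\le C_\eta$, where $C_\eta$ depends neither on $\Lambda$ nor on the admissible sequence.

*Step 3: the estimator.* From the remaining $n'$ clusters, form the vector $\hat{\mathbf Z}$ whose entry for a bin $J$ is

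$$\frac{\ell^{-1/2}}{Lh^s}\left[\int_J(\tilde\theta-\tilde q)(x+hv)\,dv+\frac c{n'hI_{\rm ind}}\sum_i\sum_j1_J\Big(\frac{X_{ij}-x}h\Big)\frac{\tilde e_{ij}}{\sigma_j^2}\right].$$

The conditional mean and fluctuation calculations of Appendix A.3 apply with these bounded weights. They give $\hat{\mathbf Z}=\vartheta(g_n)+\mathbf U_n+o_P(1)$. Here $\mathbf U_n$ is the normalized pooled sum with the true residuals. It is independent of the pilot and converges in law to $\sigma\boldsymbol\xi$.

Take $T_n=\tilde q(x)+Lh^s\varphi(\hat{\mathbf Z})$. Its normalized error is $\varphi(\hat{\mathbf Z})-g_n(0)$. Since $\varphi$ is bounded and Lipschitz, the event $\Lambda_n\le\Lambda$ contributes at most the right side of (A.8), plus $o(1)$, to the risk. On the complement the squared error is at most $4\Lambda_n^2$, which contributes at most $4C_\eta/\Lambda^2$ in the limit. Let $\Lambda\to\infty$ and then $\eta\to0$. ∎

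### A.6 Derivation of (7)

By symmetry and uniqueness, $G^*_0=g$ and $G^*_{12}=G^*_{21}=d$ are even. Their polynomial parts are therefore constants, $1$ and $t$. With $y=|v|^s$, we must minimize $(g^2-2\rho gd+d^2)/(1-\rho^2)$ subject to $|g-1|\le y$ and $|d-t|\le\kappa y$.

For $\kappa\le t\le\rho$, the points

$$0\le\frac{\rho-t}{\rho+\kappa}\le\frac{\rho-t}{\rho-\kappa}\le\frac{1-\rho t}{1-\rho\kappa}\le\frac t\kappa$$

divide the range of $y$ into five intervals. The optimality conditions show that the minimizers $(g,d)$ on them are, in order,

$$(1-y,\,t+\kappa y),\quad(1-y,\,\rho(1-y)),\quad(1-y,\,t-\kappa y),\quad(\rho(t-\kappa y),\,t-\kappa y),\quad(0,0).$$

The minimum value is therefore

$$(t-\kappa y)_+^2+\frac{\{1-\rho t-(1-\rho\kappa)y\}_+^2-\{\rho-t-(\rho-\kappa)y\}_+^2+\{\rho-t-(\rho+\kappa)y\}_+^2}{1-\rho^2}.$$

Since $\int(a-b|v|^s)_+^2\,dv=A_sa^rb^{-1/s}$, its integral is $A_s$ times the bracket in (7).

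The minimized integral is convex in $t$ on the whole line. Differentiating the bracket gives a negative derivative at $t=\kappa$ and a positive one at $t=\rho$. So the overall minimum lies in $[\kappa,\rho]$, and (7) follows. ∎
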